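\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{Large Deviations of the Regret of Stochastic Gradient Algorithms with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a large deviation principle, at speed $\log n$, for the regret of a decreasing step size stochastic gradient algorithm with mixing noise. The rate function has an explicit Gaussian branch. Beyond a critical level it can have a linear branch, caused by early escapes of the iterates, whose slope is the best constant in a nonlinear Hardy inequality. For independent data we also find the best tail exponent available to any algorithm, in a local sense, and a gain matrix that attains it.
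\end{abstract}

\section{Introduction}
This paper concerns the probability that a stochastic gradient algorithm has unusually large regret. A learner who runs an algorithm once pays the realized regret, and needs to know its size at a prescribed confidence level. Yin and Krishnamurthy \cite{YK} bound the expected regret under correlated noise by $K\log n$. They separately discuss the exponentially small probability that the iterates escape from a neighborhood of the minimizer. We determine the tail of the regret, and find that it ties these two topics together.

Let $C(\theta)=\E C(\theta,\xi_0)$ be the expected cost, $\theta^*$ its minimizer, and $g(\theta,\xi)=\nabla C(\theta,\xi)$. The algorithm is
\begin{equation}\label{alg}
\theta_{k+1}=\Big[\theta_k-\frac1{k+1}\,g(\theta_k,\xi_k)\Big]_G,\qquad k=0,1,\ldots,
\end{equation}
where $[\cdot]_G$ is the projection onto a compact convex set $G\subset\mathbb R^p$ and $\theta_0\in G$ is fixed. A positive definite gain matrix $\Gamma$ in front of $g$, with projection in the norm $(\theta'\Gamma^{-1}\theta)^{1/2}$, is covered by passing to the variable $\Gamma^{-1/2}\theta$. The regret $R_n$ is defined by
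\[
\Delta(\theta)=C(\theta)-C(\theta^*),\qquad R_{m,n}=\sum_{k=m}^{n-1}\Delta(\theta_k),\qquad R_n=R_{0,n}.
\]

We obtain three results.
\begin{enumerate}
\item We identify the function $\I$ in $\PP(R_n\ge x\log n)=n^{-\I(x)+o(1)}$. This gives the exact leading term of the upper quantiles of $R_n$ for all subexponential failure probabilities (Theorem~\ref{main}, Corollary~\ref{quant}).
\item The diffusion approximation predicts $\I$ correctly only up to a critical level $x_*$, which can be finite. An escape at a time of order $\log n$ has probability polynomial in $n$ and adds regret of order $\log n$. Such escapes make $\I$ linear beyond $x_*$, and we compute the slope (Theorem~\ref{hardy}).
\item For independent data we bound the tail exponent of every online algorithm, and show that the gain $(B-s\Sigma)^{-1}$ attains the bound (Theorem~\ref{opt}). Here $B$ is the Hessian, $\Sigma$ is the noise covariance, and $s$ depends on the level $x$. The classical efficient gain $B^{-1}$ can lose a factor approaching four in the exponent.
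\end{enumerate}

\section{Assumptions}
Write $\F_k=\sigma(\xi_j:j<k)$ and $\E_k=\E(\cdot\mid\F_k)$.
\begin{description}
\item[(A1)] Each $C(\cdot,\xi)$ is twice continuously differentiable in a fixed neighborhood of $G$. The function and its first two derivatives are bounded there, uniformly in $\xi$.
\item[(A2)] The sequence $\{\xi_k\}_{k\in\mathbb Z}$ is stationary, takes values in a Polish space, and is uniformly mixing with summable rate. That is, $\sum_{j\ge0}\psi_j<\infty$, where
\[
|\PP(F\mid\F_k)-\PP(F)|\le\psi_j\quad\text{for }F\in\sigma(\xi_i:i\ge k+j).
\]
\item[(A3)] The point $\theta^*$ is interior to $G$, and $(\theta-\theta^*)'\nabla C(\theta)>0$ on $G\setminus\{\theta^*\}$. All eigenvalues of $B=\nabla^2C(\theta^*)$ exceed $1/2$. With $\zeta_k=g(\theta^*,\xi_k)$, the matrix $\Sigma=\sum_{j\in\mathbb Z}\E\zeta_0\zeta_j'$ is not zero.
\end{description}

\begin{rem}
This is essentially the setting of \cite{YK}. We do not require convexity, and the eigenvalue threshold is the central limit threshold $1/2$ in place of $1$. The noise may be multiplicative and $\Sigma$ may be singular. Bounded gradients are used throughout.
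\end{rem}

\section{Main result}
We begin with a rough exponential estimate, proved in Section~\ref{sec:proof}. The letter $K$ denotes a positive constant that may change from line to line.

\begin{prop}\label{rough}
Under {\rm(A1)--(A3)} there are $\eta,K>0$ such that for all $n\ge1$,
\[
\E\exp\big(\eta n|\theta_n-\theta^*|^2+\eta R_n\big)\le Kn^K .
\]
\end{prop}

The sharp result involves the following quantities.
\begin{enumerate}
\item Put $A=B-\frac12I$, $D=B^{1/2}\Sigma B^{1/2}$ and $s_0=1/\lambda_{\max}(A^{-1}DA^{-1})$. For $s<s_0$ the matrix $A^2-sD$ is positive definite, and we set
\[
Q_s=(A^2-sD)^{1/2},\qquad \Lambda(s)=\tfrac12\tr(A-Q_s).
\]
We check below that $\Lambda'$ increases strictly from $0$ to $\infty$ on $(-\infty,s_0)$. Let $\bar x=\Lambda'(0)$.
\item The cost, per unit of regret, of accumulating regret at a linear rate is measured by
\begin{gather*}
\pi(T,r)=-r^{-1}\log\PP(R_{\lceil Tr\rceil}\ge r),\\
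s_*=\inf_{T>0}\liminf_{r\to\infty}\pi(T,r),\qquad
s^*=\inf_{T>0}\limsup_{r\to\infty}\pi(T,r).
\end{gather*}
\item For $x>0$ define
\[
\I_0(x)=\sup_{s<s_0}[sx-\Lambda(s)],\qquad
\I(x)=\sup_{s<\min(s_*,s_0)}[sx-\Lambda(s)].
\]
Let $x_*=\Lambda'(s_*)$ if $s_*<s_0$, and $x_*=\infty$ otherwise. Then $\I(x)=\I_0(x)$ for $x\le x_*$, and $\I(x)=\I_0(x_*)+s_*(x-x_*)$ for $x>x_*$.
\item Nonnegative random variables $X_n$ have \emph{tail rate} $\mathcal J$ if
\begin{equation}\label{tail}
\begin{aligned}
\PP(X_n\le x\log n)&=n^{-\mathcal J(x)+o(1)}&&\text{for }0<x\le\bar x,\\
\PP(X_n\ge x\log n)&=n^{-\mathcal J(x)+o(1)}&&\text{for }x\ge\bar x.
\end{aligned}
\end{equation}
Our rates are continuous, strictly monotone on each side of $\bar x$, and unbounded at both ends. So \eqref{tail} is the large deviation principle for $X_n/\log n$ at speed $\log n$.
\end{enumerate}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. Then $0<s_*\le s^*\le s_0$, and the following hold.
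\begin{itemize}
\item[(a)] For $0<s<s_*$ and $\eps>0$ there is $K$ such that $\E e^{sR_n}\le Kn^{\Lambda(s)+\eps}$ for all $n\ge1$. For $s>s_*$, $\limsup_n n^{-1}\log\E e^{sR_n}>0$.
\item[(b)] The relations \eqref{tail} hold for $X_n=R_n$ and $\mathcal J=\I$ at every $x\le x_*$. For $x>x_*$,
\[
\limsup_{n\to\infty}\frac{\log\PP(R_n\ge x\log n)}{\log n}=-\I(x).
\]
\item[(c)] If $s_*=s^*$, then $R_n$ has tail rate $\I$. Moreover, $\log\PP(R_n\ge r_n)\sim-s_*r_n$ whenever $r_n/\log n\to\infty$ and $r_n/n\to0$.
\item[(d)] If $m_n/\log n\to\infty$ and $m_n=n^{o(1)}$, then $R_{m_n,n}$ has tail rate $\I_0$.
\end{itemize}
\end{theorem}

Part (d) shows that the linear branch is created in the first $O(\log n)$ steps. We distinguish $s_*$ from $s^*$ because even sample means of uniformly mixing sequences can fail to satisfy a large deviation principle \cite{BD96}. Section~\ref{sec:escape} proves $s_*=s^*$ and identifies this number under two further conditions, which allow independent and finite-state Markov noise.

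\begin{corollary}\label{quant}
Assume {\rm(A1)--(A3)} and $s_*=s^*$. Let $\delta_n\le1/2$ satisfy $\log(1/\delta_n)=o(n)$. Then the $(1-\delta_n)$-quantile $q_n$ of $R_n$ satisfies
\[
q_n\sim\inf_{0<s<s_*}\frac{\Lambda(s)\log n+\log(1/\delta_n)}{s}.
\]
\end{corollary}
\begin{proof}
Pass to a subsequence on which $\log(1/\delta_n)/\log n\to b\in[0,\infty]$. If $b<\infty$, then by \eqref{tail} the ratio $q_n/\log n$ tends to the root $x\ge\bar x$ of $\I(x)=b$. This root is continuous in $b$ and equals $\inf_{0<s<s_*}(\Lambda(s)+b)/s$. If $b=\infty$, both sides are asymptotic to $\log(1/\delta_n)/s_*$, by part (c).
\end{proof}

Logarithmic regret bounds for gradient descent are classical \cite{HAK}. Almost sure limits for cumulative squared errors go back to the quadratic strong law \cite{Pel}. For finite sample bounds with dependent data, see \cite{AD,AMZ,SZZ}. Large deviations at polynomial speed are known for trajectories on a bounded interval of interpolated time \cite{KY,HLNW} and for the last iterate \cite{BJK}. None of these gives the exponent in \eqref{tail}, to which all time scales between $\log n$ and $n$ contribute.

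The closest result is \cite{GSA}, which uses Riccati equations to obtain a large deviation principle for the averaged suboptimality with constant steps, quadratic cost and independent Gaussian noise. The function $\I_0$ is the rate of a quadratic functional of the limiting Ornstein--Uhlenbeck process; compare \cite{BD97}. The speed $\log n$ appears in large deviations for the almost sure central limit theorem \cite{Heck,MS}. Those results use the weak topology, in which the squared error is not continuous, and their rate is purely Gaussian.

\section{Proof of Theorem~\ref{main}}\label{sec:proof}
We combine the perturbed Lyapunov method \cite{KY,YK} with the exponential-quadratic functions of risk-sensitive control \cite{Whi}. Take $\theta^*=0$ and write $L=\log n$. By (A3) and compactness, on $G$,
\[
K^{-1}|\theta|^2\le\Delta(\theta)\le K|\theta|^2,\qquad
\theta'\nabla C(\theta)\ge\lambda_0|\theta|^2\quad\text{for some }\lambda_0>0.
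\]

We use the local form of the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}. Suppose $b_n\to\infty$ and $b_n^{-1}\log\E e^{sX_n}\to f(s)$ on an open interval containing $0$, where $f$ is differentiable and strictly convex. Then
\[
b_n^{-1}\log\PP\big(X_n\ge b_nf'(s)\big)\to f(s)-sf'(s)
\]
for $s\ge0$ in the interval. The same holds for the lower tail when $s\le0$.

Using regular conditional distributions, define
\begin{align*}
H_k(\theta)&=\sum_{j\ge k}\E_k[g(\theta,\xi_j)-\nabla C(\theta)],\\
d_k(\theta)&=g(\theta,\xi_k)-\nabla C(\theta)+H_{k+1}(\theta)-H_k(\theta).
\end{align*}
By (A1) and (A2), both are bounded and Lipschitz in $\theta$, with nonrandom constants. Also $d_k$ is $\F_{k+1}$-measurable and $\E_kd_k(\theta)=0$ for all $\theta$. There are nonrandom $\eps_\ell\to0$ such that
\begin{equation}\label{cov}
\Sigma_{k,\ell}:=\frac1\ell\sum_{j=k}^{k+\ell-1}\E_k\,d_j(0)d_j(0)'
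\quad\text{satisfies}\quad\|\Sigma_{k,\ell}-\Sigma\|\le\eps_\ell .
\end{equation}
Indeed, for $k\le i\le j$ we have $\|\E_k\zeta_i\zeta_j'-\E\zeta_i\zeta_j'\|\le K\min(\psi_{i-k},\psi_{j-i-1})$, with $\psi_{-1}=1$. The sum of this bound over $j$ tends to $0$ as $i-k\to\infty$. Hence $S=\sum_{j=k}^{k+\ell-1}\zeta_j$ satisfies $\E_kSS'=\ell\Sigma+o(\ell)$ uniformly. The martingale sum $\sum_jd_j(0)$ differs from $S$ by a bounded term, which gives \eqref{cov}.

\begin{proof}[Proof of Proposition~\ref{rough}]
Let $V(\theta)=|\theta|^2+M|\theta|^{2q}$, with an integer $q\ge\max(2,1/\lambda_0)$. Then
\[
V-\nabla V'\nabla C\le|\theta|^2-2\theta'\nabla C-M|\theta|^{2q}\le-a|\theta|^2\quad\text{on }G
\]
for some $a>0$. The last inequality holds near $0$ because $B>I/2$, and elsewhere if $M$ is large. Put $U_k=kV(\theta_k)-\nabla V(\theta_k)'H_k(\theta_k)$. Projection does not increase $V$, so Taylor's formula gives
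\[
U_{k+1}-U_k\le-a|\theta_k|^2-\nabla V(\theta_k)'d_k(\theta_k)+K/(k+1).
\]
The middle term is conditionally centered and bounded by $K|\theta_k|$. By Hoeffding's lemma, for small $t>0$,
\[
\E_k\exp\big(t(U_{k+1}-U_k)+\tfrac12ta|\theta_k|^2\big)\le e^{K/(k+1)}.
\]
Iterate this, and use $U_n\ge n|\theta_n|^2-K$.
\end{proof}

In particular $\PP(R_{\lceil Tr\rceil}\ge r)\le K\lceil Tr\rceil^Ke^{-\eta r}$, so $s_*\ge\eta>0$.

\paragraph{The sharp perturbed Lyapunov function.}
The matrix $Q_s$ decreases in $s$, so $\Lambda'(s)=\frac14\tr(DQ_s^{-1})$ is nondecreasing. It tends to $0$ as $s\to-\infty$, since $\Lambda(s)=O(|s|^{1/2})$. It tends to $\infty$ as $s\uparrow s_0$, since $4s\Lambda'(s)=\tr(A^2Q_s^{-1})-\tr Q_s$. Being analytic, it is strictly increasing.

For $t<s_0$ let $P_t=tB^{1/2}(A+Q_t)^{-1}B^{1/2}$. The matrix $Z=A+Q_t$ satisfies $tD=AZ+ZA-Z^2$, and $A$ commutes with $B$. Therefore
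\begin{equation}\label{ric}
P_t\Sigma P_t-AP_t-P_tA+tB=0,\qquad \tr(P_t\Sigma)=2\Lambda(t).
\end{equation}
For $k\ge1$ define
\[
y_k=\theta_k-H_k(\theta_k)/k,\qquad W^t_k=\tfrac12k\,y_k'P_ty_k .
\]
Whenever the projection is inactive,
\begin{equation}\label{yrec}
y_{k+1}=y_k-\frac{\nabla C(\theta_k)+d_k(\theta_k)}{k+1}+O(k^{-2}).
\end{equation}
The function $W^t$ has two properties. The first is immediate from its definition.
\begin{itemize}
\item \emph{Property 1.} $W^t_k$ has the sign of $t$, and $|W_k^t|\le K_t(k|\theta_k|^2+1)$. The ratio $W_k^t/t$ is nondecreasing in $t\in(0,s_0)$.
\item \emph{Property 2.} Let $t<s_0$, $s\ne t$ and $\eps>0$. For every sufficiently large $\ell$ there are $\delta>0$ and $k_0$ such that, for $k\ge k_0$ and on $\{|\theta_k|\le\delta\}$,
\[
\log\E_k\exp\big(W^t_{k+\ell}-W^t_k+sR_{k,k+\ell}\big)\
\begin{cases}\le(\Lambda(t)+\eps)\log\frac{k+\ell}{k}&\text{if }s<t,\\[3pt]
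\ge(\Lambda(t)-\eps)\log\frac{k+\ell}{k}&\text{if }s>t.\end{cases}
\]
\end{itemize}
We derive the theorem in four steps and prove Property 2 afterwards.

\paragraph{Step 1: $s^*\le s_0$.}
Fix $\eps\in(0,1)$. We claim that for some integer $T$,
\begin{equation}\label{mdp}
\PP(R_{TN}\ge r)\ge\exp\big(-(1+\eps)^2s_0r-o(r)\big)
\end{equation}
along every sequence with $N\to\infty$, $r/\log N\to\infty$ and $r/N\to0$.

By Proposition~\ref{rough}, with $K_1=6s_0/\eta$, the event
\[
\Omega'=\{k|\theta_k|^2\le K_1r\text{ for }N\le k\le TN\}
\]
has probability at least $1-e^{-5s_0r}$ for large $N$. Choose a unit vector $e$ such that $a=A^{-1}B^{1/2}e$ satisfies $a'\Sigma a=1/s_0$. Put
\[
\bar\theta_k=\theta_k\mathbf 1\{k|\theta_k|^2\le K_1r\},\qquad
Y=-\sum_{k=N}^{TN-1}k^{-1/2}a'd_k(\bar\theta_k).
\]
Fix $v\in\mathbb R$. The contribution $X$ of a block $[k,k+\ell)$ to $v\sqrt rY$ is conditionally centered and uniformly $o(1)$. Since $\bar\theta_j\to0$ uniformly,
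\[
\log\E_ke^X=(\tfrac12+o(1))\E_kX^2=\frac{v^2r\ell}{2k}\big(a'\Sigma_{k,\ell}a+o(1)\big).
\]
Iterate over the blocks, and let $N\to\infty$ and then $\ell\to\infty$. By \eqref{cov}, $r^{-1}\log\E e^{v\sqrt rY}\to v^2\log T/(2s_0)$. Hence
\begin{equation}\label{Ytail}
\PP\big(Y\ge(1+\eps)\sqrt{2r\log T}\big)=\exp\big(-(1+\eps)^2s_0r+o(r)\big).
\end{equation}
On $\Omega'$ the projection is inactive, and \eqref{yrec} gives
\[
\sqrt{k+1}\,y_{k+1}-\sqrt k\,y_k=-k^{-1/2}\big[A\theta_k+d_k(\theta_k)+o(|\theta_k|)\big]+O(k^{-3/2}).
\]
Multiply by $a'$, sum, and apply the Cauchy--Schwarz inequality. For large $N$, on $\Omega'$,
\[
Y-K_2\sqrt r\le\sum_{k=N}^{TN-1}k^{-1/2}e'B^{1/2}\theta_k\le\sqrt{(2+o(1))R_{TN}\log T},
\]
with $K_2$ independent of $T$. Choose $T$ so that $K_2<\eps\sqrt{2\log T}$. Then \eqref{Ytail} yields \eqref{mdp}.

Suppose $s^*>s>(1+\eps)^2s_0$. For each $j$ choose $r_j\ge j$ with $\pi(T(j+1),r_j)>s$, and put $N_j=\lceil jr_j\rceil$. Then $\PP(R_{TN_j}\ge r_j)\le e^{-sr_j}$, contradicting \eqref{mdp}. Thus $s^*\le s_0$.

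\paragraph{Step 2: proof of (a).}
Fix $0<s<t<s_*$ and $\eps>0$. For each $\rho>0$, the definition of $s_*$ gives $\PP(R_N\ge\rho N)\le e^{-t\rho N}$ for large $N$. Since $R_N\le KN$, summing over a finite grid of values of $\rho$ with arbitrarily small mesh shows that
\begin{equation}\label{subexp}
\E e^{tR_N}=e^{o(N)}.
\end{equation}
Apply Property 2 to the pair $(t,t')$ in place of $(s,t)$, with $t'$ slightly larger than $t$. Let $S_{m,n}=\{|\theta_k|\le\delta\text{ for }m\le k<n\}$. Iterating over blocks and using Property 1, we obtain
\begin{equation}\label{loc}
\E_m[e^{tR_{m,n}};S_{m,n}]\le K\exp(K_3m|\theta_m|^2)\,n^{\Lambda(t)+\eps},\qquad1\le m\le n .
\end{equation}
The steps before $k_0$ and the last incomplete block only affect $K$.

Let $F_1$ be the whole space and $F_N=\{|\theta_{N-1}|>\delta\}$ for $N\ge2$. Decomposing according to the last visit outside the $\delta$-ball,
\begin{equation}\label{last}
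\E e^{sR_n}\le\sum_{N=1}^n\E[e^{sR_n};F_N\cap S_{N,n}].
\end{equation}
By Proposition~\ref{rough}, $\PP(F_N)$ decays exponentially. H\"older's inequality and \eqref{subexp} therefore give a number $\beta>0$ such that, for every integer $T$,
\begin{equation}\label{hold}
\E[e^{sR_{TN}};F_N]\le K_Te^{-2\beta N},\qquad N\ge1.
\end{equation}
It is essential that $\beta$ does not depend on $T$. The terms of \eqref{last} with $TN\ge n$ are bounded by \eqref{hold}. For $TN<n$ we split the event in two.

First, suppose $K_3j|\theta_j|^2\le\beta N$ for some $j\in[N,TN)$. Sum over $j$, condition on $\F_j$, and use \eqref{loc} and then \eqref{hold}. The contribution is at most $K_TNe^{-\beta N}n^{\Lambda(t)+\eps}$.

Otherwise $R_{N,n}\ge cN\log T$, with $c>0$ independent of $T$. Then
\[
e^{sR_n}\le\exp\big(KN-(t-s)cN\log T\big)\,e^{tR_{N,n}}.
\]
By \eqref{loc} with $m=N$, the contribution is at most $Ke^{-N}n^{\Lambda(t)+\eps}$ once $T$ is fixed large enough.

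All these bounds are summable in $N$. Taking $t$ close to $s$ proves the first assertion of (a). If $s>s'>s_*$, there are $T$ and $r_j\to\infty$ with $\E\exp(sR_{\lceil Tr_j\rceil})\ge e^{(s-s')r_j}$. This proves the second.

\paragraph{Step 3: the Gaussian regime.}
A \emph{window} is a sequence of intervals $[a_n,b_n)$ with $a_n/L\to\infty$, $b_n/a_n\to\infty$ and $b_n\le n^2$. Endpoints are rounded to integers. Its \emph{quiet time} is the first $k\in[a_n,b_n)$ with
\[
k|\theta_k|^2\le L/\sqrt{\log(b_n/a_n)},
\]
or $b_n$ if there is no such $k$.

\begin{lemma}\label{gauss}
Let $\sigma$ and $\nu$ be the quiet times of windows $[a_n,b_n)$ and $[a_n',b_n')$, where $\log b_n=o(L)$ and $\log a_n'\sim\log b_n'\sim L$. Let $F_n\in\F_\sigma$ be any events with $\PP(F_n)\ge n^{-K}$. Then $R_{\sigma,\nu}$ has tail rate $\I_0$ under $\PP(\cdot\mid F_n)$.
\end{lemma}
\begin{proof}
Put $\delta_n=(L/a_n)^{1/4}$. Let $\Omega_n$ be the event that $\sigma<b_n$, $\nu<b_n'$, and $|\theta_k|\le\delta_n$ for $a_n\le k\le n^2$. If $\sigma=b_n$, then $R_{b_n}\ge K^{-1}L\sqrt{\log(b_n/a_n)}$, and similarly for $\nu$. Also $a_n\delta_n^2/L\to\infty$. So by Proposition~\ref{rough}, $\PP(\Omega_n^c)$ decays faster than every power of $n$, and the same is true conditionally on $F_n$. We may thus assume $F_n\subset\{\sigma<b_n\}$. By the G\"artner--Ellis theorem it suffices to prove
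\begin{equation}\label{mgf}
L^{-1}\log\E[e^{sR_{\sigma,\nu}};\Omega_n\mid F_n]\to\Lambda(s),\qquad s<s_0 .
\end{equation}

Let $\tau$ be the first $k\in\{\sigma,\sigma+\ell,\ldots\}$ with $k\ge\nu$ or $|\theta_k|>\delta_n$. Set
\[
Z(t,s)=\exp(W^t_\tau-W^t_\sigma+sR_{\sigma,\tau}).
\]
For large $\ell$ and then large $n$, Property 2 and optional stopping give
\begin{align}
\E[Z(t,s)(\tau/\sigma)^{-\Lambda(t)-\eps}\mid F_n]&\le1\qquad(s<t),\label{super}\\
\E[Z(t,s)(\tau/\sigma)^{-\Lambda(t)+\eps}\mid F_n]&\ge1\qquad(s>t).\label{sub}
\end{align}
On $\Omega_n$ we have $\nu\le\tau<\nu+\ell$. Hence $W^t_\sigma$ and $W^t_\tau$ are $o(L)$, $\log(\tau/\sigma)=L+o(L)$, and $R_{\sigma,\tau}=R_{\sigma,\nu}+O(1)$, all uniformly on $\Omega_n$. Letting $t\downarrow s$ and $\eps\downarrow0$ in \eqref{super} gives the upper bound in \eqref{mgf}.

The lower bound follows in the same way from \eqref{sub} with $t\uparrow s$, provided $\Omega_n^c$ contributes $o(1)$ to \eqref{sub}. By H\"older's inequality it is enough that $\E[Z(t,s)^q\mid F_n]\le n^K$ for some $q>1$. If $t<s\le0$, then $Z(t,s)\le e^{-W^t_\sigma}=n^{o(1)}$. If $0<t<s$, choose $q>1$ and $t_1$ with $qs<t_1<s_0$. Property 1 gives
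\[
Z(t,s)^q\le\exp(W_\sigma^{t_1})\,Z(t_1,qs),
\]
and \eqref{super}, with a common large $\ell$, supplies the bound.
\end{proof}

\paragraph{Step 4: proof of (b)--(d).}
The windows $[m_n,m_n^2)$ and $[n/L,n)$ give $R_{\sigma,\nu}\le R_{m_n,n}$. The windows $[\sqrt{m_nL},m_n)$ and $[n,nL)$ give $R_{\sigma,\nu}\ge R_{m_n,n}$. Lemma~\ref{gauss} therefore proves (d).

Since $R_n\ge R_{m_n,n}$, part (d) gives the upper bound on the lower tail of $R_n$, and the lower bound on its upper tail for $x\le x_*$. Part (a) and Markov's inequality give the upper bound on the upper tail for all $x\ge\bar x$. They also give $\log\PP(R_n\ge r_n)\le-(s_*-o(1))r_n$. Three lower bounds remain. Let $\sigma$ be the quiet time of $[L^2,L^3)$.

For $x\le\bar x$, take $\nu$ from $[n,nL)$ and $F_n=\{R_\sigma\le\eps L\}$. Proposition~\ref{rough} gives $\PP(F_n)\to1$. By the lemma, $\PP(R_n\le xL)\ge n^{-\I_0(x-\eps)+o(1)}$. Let $\eps\downarrow0$.

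For $x>x_*$, take $\nu$ from $[n/L,n)$. Put $r=(x-x_*)L$ and $F_n=\{R_{\lceil Tr\rceil}\ge r\}$. For suitable $T$ and all large $n$, we have $\PP(F_n)\ge e^{-(s^*+\eps)r}$ and $\lceil Tr\rceil\le\sigma$. Thus
\[
\PP(R_n\ge xL)\ge\PP(F_n)\,\PP(R_{\sigma,\nu}\ge x_*L\mid F_n)\ge n^{-(s^*+\eps)(x-x_*)-\I_0(x_*)+o(1)}.
\]
This is the required bound when $s^*=s_*$. In general, choose $T$ and $r_j\to\infty$ with $\pi(T,r_j)\le s_*+\eps$. The same argument with $r=r_j$, along $n_j=\lfloor e^{r_j/(x-x_*)}\rfloor$, gives the upper limit in (b).

Finally, if $r_n\to\infty$ and $r_n=o(n)$, then for suitable $T$ and large $n$,
\[
\PP(R_n\ge r_n)\ge\PP(R_{\lceil Tr_n\rceil}\ge r_n)\ge e^{-(s^*+\eps)r_n}.
\]
This proves the theorem, given Property 2.\qed

\begin{proof}[Proof of Property 2]
Fix $\ell$ and write $P=P_t$ and $\omega=|\theta_k|^2+1/k$. The error terms below have nonrandom bounds as $\omega\to0$. For $k\le j<k+\ell$ the projection is inactive, and both $\theta_j$ and $y_j$ equal $\theta_k+O(1/k)$. By \eqref{yrec},
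\[
W^t_{j+1}-W^t_j=-\theta_k'PA\theta_k-y_j'Pd_j(\theta_j)+\frac{d_j(0)'Pd_j(0)}{2k}+o(\omega).
\]
Also $\Delta(\theta_j)=\frac12\theta_k'B\theta_k+o(\omega)$. So the exponent in Property 2 is $X_1+X_2$, where $X_2=O(\omega)$ and
\[
X_1=-\sum_jy_j'Pd_j(\theta_j)=-\theta_k'P\sum_jd_j(0)+O(\omega),\qquad\E_kX_1=0 .
\]
Expanding the exponential,
\begin{align*}
\log\E_ke^{X_1+X_2}&=\E_kX_2+\tfrac12\E_kX_1^2+O(\omega^{3/2})\\
&=\frac\ell2\theta_k'\big(P\Sigma_{k,\ell}P-AP-PA+sB\big)\theta_k+\frac{\ell}{2k}\tr(P\Sigma_{k,\ell})+o(\omega).
\end{align*}
By \eqref{cov} and \eqref{ric}, this differs from $\frac\ell2(s-t)\theta_k'B\theta_k+\frac\ell k\Lambda(t)$ by at most $K\eps_\ell\ell\omega+o(\omega)$, with $K$ independent of $\ell$. Take $\ell$ large and then $\omega$ small. The term containing $s-t$ absorbs the part of the error proportional to $|\theta_k|^2$, and $\eps\log(1+\ell/k)$ absorbs the rest.
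\end{proof}

\section{Escape Paths}\label{sec:escape}
We now identify the slope $s_*$, keeping $\theta^*=0$. Let $\KK$ be the closed convex hull of the vector fields $g(\cdot,\xi)$ in the uniform norm on $G$. It is compact by (A1). With $\bar g_m=m^{-1}\sum_{k=0}^{m-1}g(\cdot,\xi_k)$, define
\[
J(v)=-\lim_{h\downarrow0}\limsup_{m\to\infty}\frac1m\log\PP(\|\bar g_m-v\|<h),\qquad v\in\KK .
\]
For independent noise with law $\mu$, Sanov's theorem identifies $J(v)$ as the least relative entropy, with respect to $\mu$, of a law under which the mean gradient field is $v$.

A \emph{control} is a step function $v:[1,T)\to\KK$. Its path $\phi^x$ is the unique Lipschitz solution \cite{Bre} of
\[
t\dot\phi(t)\in-v_t(\phi(t))-\mathcal N_G(\phi(t)),\qquad\phi(1)=x,
\]
where $\mathcal N_G$ is the outward normal cone. The path depends continuously on $x$, and $|\dot\phi|\le K$. Define
\[
s_H=\inf\frac{\int_1^TJ(v_t)\,dt}{\int_1^T\Delta(\phi^0(t))\,dt},
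\]
the infimum being over all $T$ and all controls with positive denominator. We add two assumptions.
\begin{description}
\item[(A4)] For some $\kappa\ge1$ and $\ell_0$, we have $\kappa^{-1}\PP(F)\le\PP(F\mid\F_k)\le\kappa\PP(F)$ for all $F\in\sigma(\xi_i:i\ge k+\ell_0)$.
\item[(A5)] At least one of the following holds.
\begin{itemize}
\item[(i)] Every $C(\cdot,\xi)$ is $\lambda$-strongly convex on $G$, with a common $\lambda>1/2$.
\item[(ii)] For each $\theta\in G$ and unit vector $e$, some $v\in\KK$ has $J(v)<\infty$ and $e'v(\theta)>0$.
\end{itemize}
\end{description}
Independent sequences and irreducible aperiodic finite Markov chains satisfy (A2) and (A4). For independent noise, (ii) says that $\PP(e'g(\theta,\xi_0)>0)>0$ for all $\theta$ and $e$.

\begin{theorem}\label{hardy}
Under {\rm(A1)--(A5)}, $s_*=s^*=s_H$. In particular, $R_n/\log n$ satisfies the large deviation principle at speed $\log n$ with rate $\sup_{s<s_H}[sx-\Lambda(s)]$.
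\end{theorem}

\begin{proof}
\emph{Tracking a control.} Take a partition $1=t_0<\dots<t_q=T$ with $h_i=t_{i+1}-t_i\le h\le1$, and a control equal to $v_i$ on $[t_i,t_{i+1})$. Put $k_i=\lfloor Nt_i\rfloor$. Say that the noise \emph{follows} $v$ if, for each $i$, the average of $g(\cdot,\xi_k)$ over $[k_i,k_{i+1})$ is within $h$ of $v_i$. In that case, for $N$ large depending only on the partition and $h$,
\begin{equation}\label{track}
\Big|\frac{R_{N,k_q}}N-\int_1^T\Delta(\phi^x)\,dt\Big|\le K_T\big(|\theta_N-x|+\sqrt h\big),\qquad x\in G.
\end{equation}
To see this, write $\phi=\phi^x$. For $z\in G$,
\begin{align*}
|\theta_{k+1}-z|^2&\le|\theta_k-z|^2-\tfrac{2}{k+1}\,g(\theta_k,\xi_k)'(\theta_k-z)+Kk^{-2},\\
\tfrac d{dt}|\phi-z|^2&\le-\tfrac2t\,v_t(\phi)'(\phi-z).
\end{align*}
Sum the first inequality over block $i$ with $z=\phi(t_i)$, and integrate the second with $z=\theta_{k_{i+1}}$. Both curves move by $O(h_i)$ in the block. Hence $e_i=\theta_{k_i}-\phi(t_i)$ satisfies
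\[
|e_{i+1}|^2\le|e_i|^2-\frac{2h_i}{t_i}\big[v_i(\theta_{k_i})-v_i(\phi(t_i))\big]'e_i+Khh_i\le(1+Kh_i)|e_i|^2+Khh_i .
\]
Gronwall's inequality gives \eqref{track}.

\emph{The bound $s^*\le s_H$.} Fix a control with $b=\int J(v_t)\,dt<\infty$ and $c=\int\Delta(\phi^0)\,dt>0$. Refine its partition to mesh at most $h$. For each $i$ there are arbitrarily large $m$ with
\[
\PP(\|\bar g_m-v_i\|<h/2)\ge e^{-m(J(v_i)+h)}.
\]
Tile block $i$ with stretches of such a length $m$, each preceded by a gap of length $\ell_0$. Require the average over every stretch to be within $h/2$ of $v_i$. For large $m$ and then large $N$, this forces the noise to follow $v$. By (A4), its conditional probability given $\F_N$ is at least $e^{-N(b+2hT)}$.

By Proposition~\ref{rough}, $\theta_N\to0$ in probability. Taking $h$ small in \eqref{track}, we obtain, for any $\eps>0$ and all large $N$,
\[
\PP\big(R_{\lfloor TN\rfloor}\ge(c-\eps)N\big)\ge e^{-(b+\eps)N}.
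\]
Put $N=\lceil r/(c-\eps)\rceil$ and let $\eps\downarrow0$. This gives $s^*\le b/c$.

\emph{The starting point has a bounded effect.} We claim that for $0<s<s_H$,
\begin{equation}\label{store}
K_s:=\sup_{T,v,x}\int_1^T\big[s\Delta(\phi^x)-J(v_t)\big]dt<\infty .
\end{equation}
Under (i), every field in $\KK$ is $\lambda$-strongly monotone. So $|\phi^x(t)-\phi^0(t)|\le|x|t^{-\lambda}$, which is square integrable. Now \eqref{store} follows from the inequality $\Delta(y)\le(1+\eps)\Delta(z)+K_\eps|y-z|^2$, with $(1+\eps)s<s_H$.

Under (ii), compactness gives $\rho>0$ and finitely many fields $w_j$ with $J(w_j)<\infty$ such that $\max_je'w_j(\theta)\ge2\rho$ for all $\theta$ and unit $e$. Start at $0$ and use the best field for $e=(\phi-x)/|\phi-x|$, updating the choice at sufficiently short intervals. While $|\phi-x|\ge h$, we have $\frac d{dt}|\phi-x|\le-\rho/t$. So the path reaches a point $x'$ within $h$ of $x$ at a time $T_1\le e^{\operatorname{diam}G/\rho}$. The cost is at most a constant $K_0$ independent of $x$ and $h$. Continue with the control $v_{t/T_1}$. By scaling and the definition of $s_H$,
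\[
sT_1\int_1^T\Delta(\phi^{x'})\,dt\le K_0+T_1\int_1^TJ(v_t)\,dt .
\]
Divide by $T_1\ge1$ and let $h\downarrow0$ to get \eqref{store}.

\emph{The bound $s_*\ge s_H$.} Fix $0<s<s_H$, an integer $T$, a partition of mesh at most $h$, and $M>0$. Cover $\KK$ by finitely many balls, with centers $w$ and radii $h_w<h$, such that for large $m$,
\[
\PP(\|\bar g_m-w\|<2h_w)\le\exp\big(-m[\min(J(w),M)-h]\big).
\]
Assign a ball to each block; the centers form a control $v$. Discard the first $\ell_0$ terms of each block and use (A4). For large $N$, the probability that all block averages lie in their assigned balls is at most
\[
\exp\Big(-N\int_1^T[\min(J(v_t),M)-h]\,dt+O(1)\Big).
\]
On this event \eqref{track} holds with $x=\theta_N$. If $M$ is large, an assignment with some $J(v_i)>M$ contributes $O(1)$ to $\E e^{sR_{TN}}$, because $R_{TN}\le KTN$. To the other assignments apply \eqref{store} and $R_N\le KN$. The number of assignments does not depend on $N$, so
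\[
\limsup_NN^{-1}\log\E e^{sR_{TN}}\le sK+K_s+K_T\sqrt h .
\]
Let $h\downarrow0$. Since $R_n$ is nondecreasing, $\limsup_nn^{-1}\log\E e^{sR_n}\le(sK+K_s)/T$ for every $T$. Thus $\E e^{sR_n}=e^{o(n)}$, and Markov's inequality gives $s_*\ge s$.
\end{proof}

\begin{rem}\label{coin}
Both $x_*=\infty$ and $x_*<\infty$ occur in the simplest example. Let $\xi_k$ be a stationary, irreducible, aperiodic Markov chain on $\{0,1\}$ with mean $\theta^*$. Take $G=[0,1]$ and $C(\theta,\xi)=\frac12(\theta-\xi)^2$, so that $\theta_k$ is the sample mean. The fields in $\KK$ have the form $\theta-\theta^*-w$, and we index them by $w$. Then
\[
s_0=\frac1{4\Sigma},\qquad\I_0(x)=\frac{(2x-\Sigma)^2}{16\Sigma x},\qquad
s_*=\inf\frac{\int_1^TJ(w_t)\,dt}{\frac12\int_1^T\big(t^{-1}\int_1^tw\big)^2dt}.
\]
So $s_*$ is the best constant in a Hardy inequality with $J$ in place of the square. For independent fair coins, $J(w)\ge2w^2$. The classical inequality $\int(t^{-1}\int_1^tw)^2\le4\int w^2$ then gives $s_*=s_0=1$, and there is no linear branch.

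In general let $\alpha=\PP(\xi_1=1\mid\xi_0=1)$. Take $w=1-\theta^*$ on $[1,T_1)$ and $w=0$ afterwards, and let $T\to\infty$ and then $T_1\to\infty$. This gives
\[
s_*\le\log(1/\alpha)/(1-\theta^*)^2 .
\]
For independent coins with mean $0.01$, we get $s_*<4.7$, while $s_0>25$. For the symmetric chain that changes state with probability $0.99$, we get $s_*<18.5$, while $s_0=99$. In the latter case the marginals are fair, and correlation alone produces the transition.
\end{rem}

\section{Optimal Gain}
Finally we ask how light the regret tail of an arbitrary algorithm can be. In this section the $\xi_k$ are independent with law $\mu$. We assume (A1) and (A3), with the conditions on $B$ and $\Sigma$ replaced by positive definiteness of both. An \emph{algorithm} is any sequence of measurable maps $\hat\theta_k(\xi_0,\ldots,\xi_{k-1})\in G$.

A lower bound must involve more than one law, since the constant rule $\hat\theta_k=\theta^*$ has no regret under $\mu$. As in local asymptotic minimax theory \cite{DR}, we tilt $\mu$. Choose an orthogonal matrix $O$ with
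\[
O'\Sigma^{1/2}B^{-1}\Sigma^{1/2}O=\operatorname{diag}(\gamma_1,\ldots,\gamma_p).
\]
For $u$ in a small cube $U=[-\delta,\delta]^p$ put
\[
z(\xi)=-O'\Sigma^{-1/2}g(\theta^*,\xi),\qquad\mu_u=(1+u'z)\mu .
\]
The mean of $z$ under $\mu_u$ is $u$. Let $\PP_u$ and $C_u$ be the corresponding probability and expected cost, and let $R^u_{m,n}=\sum_{k=m}^{n-1}[C_u(\hat\theta_k)-\min_GC_u]$. Each $x>\frac12\tr(B^{-1}\Sigma)$ determines a unique $s\in(0,1/\max_i\gamma_i)$, and an exponent, through
\begin{equation}\label{iopt}
x=\sum_i\frac{\gamma_i}{2(1-s\gamma_i)^2},\qquad
\I_{\rm opt}(x)=\sum_i\frac{s^2\gamma_i^2}{2(1-s\gamma_i)^2}.
\end{equation}

\begin{theorem}\label{opt}
Fix such $x$ and $s$, let $\eps_0>0$, and put $m_n=\lceil\log^2n\rceil$. For every sufficiently small cube $U$ the following hold.
\begin{itemize}
\item[(a)] For every algorithm and Lebesgue-almost every $u\in U$,
\[
\PP_u(R^u_{0,n}\ge x\log n)\ge\PP_u(R^u_{m_n,n}\ge x\log n)\ge n^{-\I_{\rm opt}(x)-\eps_0}\quad\text{for all large }n .
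\]
\item[(b)] Algorithm \eqref{alg} with gain $\Gamma=(B-s\Sigma)^{-1}$ satisfies, for every $u\in U$,
\[
\PP_u(R^u_{m_n,n}\ge x\log n)\le n^{-\I_{\rm opt}(x)+\eps_0}\quad\text{for all large }n .
\]
If it projects onto a suitable small ball about $\theta^*$, the same bound holds for $R^u_{0,n}$.
\end{itemize}
\end{theorem}

To prove (a), we draw each sample from a law shifted toward the algorithm's current estimate. This slows learning, at an entropy cost controlled by the regret. We quantify the slowdown with the volume argument of Rissanen \cite{Ris}. A related change of measure is used in \cite{vP} for the failure probability at fixed accuracy. The conflict between optimal mean regret and light regret tails is known for bandits \cite{FG}.

\begin{proof}[Proof of (a)]
Take $\theta^*=0$ and a small $\eps>0$.

\emph{Reduction to estimating $u$.} We have $\nabla C_u(\theta)=\nabla C(\theta)-M(\theta)u$, where $M(\theta)=-\E[g(\theta,\xi_0)z(\xi_0)']$ and $M(0)=\Sigma^{1/2}O$. Compare $\theta$ with $\theta-B^{-1}\nabla C_u(\theta)$. By Taylor's formula, as $\theta,u\to0$,
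\[
C_u(\theta)-\min_GC_u\ge(\tfrac12-o(1))\,\nabla C_u(\theta)'B^{-1}\nabla C_u(\theta).
\]
On a small fixed ball about $0$, let $\Phi(\theta)$ be $M(\theta)^{-1}\nabla C(\theta)$ truncated coordinatewise to $U$. Outside this ball let $\Phi=0$; there the left side is bounded below by a positive constant when $\delta$ is small. So for small $\delta$,
\begin{equation}\label{red}
C_u(\theta)-\min_GC_u\ge\frac{1-\eps}2\sum_i\gamma_i(\Phi_i(\theta)-u_i)^2,\qquad\theta\in G,\ u\in U .
\end{equation}

\emph{A likelihood estimate.} For small $\delta$ and $v,w\in U$, the function $\log(d\mu_v/d\mu_w)$ is bounded by $K|v-w|$ and has $\mu_v$-mean at most $\frac{1+\eps}2|v-w|^2$. Let $v_k,w_k\in U$ be $\F_k$-measurable, let $\xi_k$ have conditional law $\mu_{v_k}$, and suppose that $\frac12\sum_{k<n}|v_k-w_k|^2\le bL+K$ surely. Chebyshev's inequality for the martingale part gives
\begin{equation}\label{lik}
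\sum_{k<n}\log\frac{d\mu_{v_k}}{d\mu_{w_k}}(\xi_k)\le(1+\eps)bL+L^{2/3}
\end{equation}
with probability tending to one, uniformly over such sequences.

\emph{The change of measure.} Let $n$ run through the powers of $2$, and put $m=m_{2n}$. Define
\[
\hat u_k=\Phi(\hat\theta_k),\qquad\beta_i=s\gamma_i,\qquad x_i=\frac{1-4\eps}{2(1-\beta_i)^2}.
\]
Let $\tau_i$ be the first $j$ with $\frac12\sum_{m\le k<j}(\hat u_{k,i}-u_i)^2\ge x_iL$. It depends on $u$ only through $u_i$. Let $\QQ_u$ be the law of $(\xi_0,\ldots,\xi_{n-1})$ under which $\xi_k$ has conditional law $\mu_{v_k}$, where
\[
v_{k,i}=u_i+\beta_i(\hat u_{k,i}-u_i)\mathbf 1\{m\le k<\tau_i\}.
\]
We claim that $\QQ_u(\tau_i>n)\to0$ for each $i$ and almost every $u$.

Define $\QQ^i_u$ by changing only the $i$th coordinate of $v_k$. For $k\ge m$ it becomes $\hat u_{k,i}$. For $k<m$ it becomes $u_i$ rounded toward $0$ to a multiple of $1/m$. As $u_i$ varies with the other coordinates fixed, $\QQ_u^i$ takes at most $Km$ values.

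Apply \eqref{lik} to these two sequences, stopped at $\tau_i$, with $b=(1-\beta_i)^2x_i=\frac12-2\eps$. It shows that $d\QQ_u/d\QQ^i_u\le n^{1/2-\eps}$ on $\{\tau_i>n\}$, apart from a set of $\QQ_u$-probability $o(1)$. Next consider the statistic
\[
Y_i=\frac1{(1-\beta_i)(n-m)}\sum_{k=m}^{n-1}\big(z_i(\xi_k)-\beta_i\hat u_{k,i}\big),
\]
which does not involve $u$. On $\{\tau_i>n\}$, the quantity $(1-\beta_i)(Y_i-u_i)$ is the average of the bounded $\QQ_u$-martingale differences $z_i(\xi_k)-v_{k,i}$. So there $|Y_i-u_i|\le n^{-(1-\eps)/2}$, again apart from probability $o(1)$. Therefore
\[
\QQ_u(\tau_i>n)\le o(1)+f_n(u),\qquad
f_n(u)=n^{1/2-\eps}\,\QQ^i_u\big(|Y_i-u_i|\le n^{-(1-\eps)/2}\big).
\]
Integrate in $u_i$, separately for each value of $\QQ^i_u$. Fubini's theorem gives $\int_Uf_n\le Kmn^{-\eps/2}$. This is summable over the powers of $2$, so $f_n\to0$ almost everywhere. The claim follows.

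\emph{Conclusion.} If all $\tau_i\le n$, then \eqref{red} gives $R^u_{m,n}\ge(1-5\eps)xL$. Apply \eqref{lik} with $w_k=u$ and $b=\sum_i\beta_i^2x_i=(1-4\eps)\I_{\rm opt}(x)$. It shows that $d\QQ_u/d\PP_u\le n^{\I_{\rm opt}(x)}$ with $\QQ_u$-probability tending to one. Hence, for almost every $u$ and large $n$,
\[
\PP_u\big(R^u_{m,n}\ge(1-5\eps)xL\big)\ge\tfrac12n^{-\I_{\rm opt}(x)}.
\]
For $n\le n'<2n$ we have $R^u_{m_{n'},n'}\ge R^u_{m,n}$. Now use the bound at a level $x'>x$ with $\I_{\rm opt}(x')<\I_{\rm opt}(x)+\eps_0$, and take $\eps$ so small that $(1-5\eps)x'>x$. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
In the variable $\Gamma^{-1/2}\theta$ the Hessian and covariance are $\tilde B=\Gamma^{1/2}B\Gamma^{1/2}$ and $\tilde\Sigma=\Gamma^{1/2}\Sigma\Gamma^{1/2}$. They satisfy $\tilde B-s\tilde\Sigma=I$. Hence (A3) holds, $sD=\tilde B^2-\tilde B$, and $A^2-sD=I/4$. It follows that
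\[
s<s_0,\qquad\Lambda(s)=\tfrac s2\tr\tilde\Sigma,\qquad\Lambda'(s)=\tfrac12\tr D=x,\qquad sx-\Lambda(s)=\I_{\rm opt}(x).
\]
For small $u$, the field $\nabla C_u$ is $C^1$-close to $\nabla C$ on $G$. So (A3) persists, with a minimizer $\theta_u$, a Hessian and a covariance that are continuous at $u=0$. Theorem~\ref{main}(d), applied under $\mu_u$, gives a tail exponent of at least $sx-\Lambda_u(s)$. This tends to $\I_{\rm opt}(x)$ as $u\to0$, proving the first assertion.

For the second, stay in the new variable. Put $\vartheta=\theta_k-\theta_u$ and $W_k=\frac12sk|\vartheta|^2$, and fix $0<s'<s$. Projection onto a ball containing $\theta_u$ does not increase the distance to $\theta_u$. So, with $g_k=g(\theta_k,\xi_k)$,
\[
W_{k+1}-W_k\le\tfrac s2|\vartheta|^2-s\vartheta'g_k+\frac{s|g_k|^2}{2(k+1)}.
\]
Expand as in the proof of Property 2, using $\tilde B-s\tilde\Sigma=I$. As $\omega=|\vartheta|^2+1/k$ and $u$ tend to $0$,
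\[
\log\E_k\exp\big(W_{k+1}-W_k+s'R^u_{k,k+1}\big)\le\tfrac12(s'-s)\vartheta'\tilde B\vartheta+\Lambda(s)/k+o(\omega).
\]
For a small ball, and then a small $U$, iteration gives $\E e^{s'R^u_{0,n}}\le Kn^{\Lambda(s)+\eps_0/2}$ under $\PP_u$. Apply Markov's inequality with $s'$ close to $s$.
\end{proof}

\begin{rem}
Let $p=1$ and $\gamma=\Sigma/B$. Then $\I_{\rm opt}(x)=(\sqrt{x/\gamma}-\sqrt{1/2})^2$. In the sense of Theorem~\ref{opt}, the least regret that can be guaranteed with failure probability $\delta_n=n^{-b}$ is therefore, to leading order,
\[
\gamma\Big(\sqrt{\tfrac12\log n}+\sqrt{\log(1/\delta_n)}\Big)^2 .
\]
The gain $1/B$ minimizes the typical regret $\bar x\log n$. Its exponent is at most $(2x-\gamma)^2/(16\gamma x)$, which is strictly smaller than $\I_{\rm opt}(x)$ for every $x>\gamma/2$. The ratio of these two expressions tends to $1/4$ as $x\to\infty$.
\end{rem}

\begin{thebibliography}{99}\small
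\bibitem{AD} A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{AMZ} S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
\bibitem{BJK} D. Bajovi\'c, D. Jakoveti\'c and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. \emph{AISTATS}, 2023.
\bibitem{Bre} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{BD96} W. Bryc and A. Dembo. Large deviations and strong mixing. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem{BD97} W. Bryc and A. Dembo. Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} 10, 1997.
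\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DR} J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49, 2021.
\bibitem{FG} L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
\bibitem{GSA} M. G\"urb\"uzbalaban, Y. Syed and N. S. Aybat. Accelerated gradient methods with biased gradient estimates: risk sensitivity, high-probability guarantees, and large deviation bounds. arXiv:2509.13628, 2025.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{Heck} M. K. Heck. The principle of large deviations for the almost everywhere central limit theorem. \emph{Stochastic Process. Appl.} 76, 1998.
\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.
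\bibitem{KY} H. J. Kushner and G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{MS} P. March and T. Sepp\"al\"ainen. Large deviations from the almost everywhere central limit theorem. \emph{J. Theoret. Probab.} 10, 1997.
\bibitem{vP} B. P. G. van Parys. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425, 2026.
\bibitem{Pel} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.} 78, 1998.
\bibitem{Ris} J. Rissanen. Stochastic complexity and modeling. \emph{Ann. Statist.} 14, 1986.
\bibitem{SZZ} Y. Shen, Y. Zhang and W.-X. Zhou. SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371, 2026.
\bibitem{Whi} P. Whittle. \emph{Risk-Sensitive Optimal Control}. Wiley, 1990.
\bibitem{YK} G. Yin and V. Krishnamurthy. Finite sample and large deviations analysis of stochastic gradient algorithm with correlated noise. arXiv preprint, October 2024.
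\end{thebibliography}
\end{document}
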